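\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\la}{\lambda}

\begin{document}

\title{\Large\bf A Short Proof of the Large Gap Expansion\\
in the Ginibre and Chiral Ensembles\\ at Maximal Non-Hermiticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the probability that a disc of radius $r$ centred at the origin
is free of eigenvalues, in the complex ($\beta=2$) and quaternion ($\beta=4$)
Ginibre ensembles and in their chiral versions. The non-Hermiticity is
maximal, and the number of exact zero eigenvalues is fixed. Akemann, Phillips
and Shifrin expanded the logarithm of this probability at infinite matrix size
$N$ and large $x=Nr^2$, with a linear term that was partly conjectured. We
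prove their expansion, with the linear term and the error $O(\sqrt x)$, by one
elementary argument for all four ensembles. Jensen's inequality and a
geometric series replace the uniform asymptotics of the incomplete Gamma
function used in later work. The result is uniform in $N\ge x$. At
$N=\infty$ the central limit theorem also gives the coefficient of $\sqrt x$.
The underlying product formulae and the closed form of the chiral factors are
derived as well.
\end{abstract}

\section{Introduction}\label{intro}

For a rotationally invariant ensemble of complex eigenvalues with $\beta=2$ or
$4$, the probability $E_0^{(\beta)}(r)$ of an empty disc around the origin is
a product of one-dimensional integrals. For the Ginibre ensembles \cite{Gin}
this was found in \cite{GHS} ($\beta=2$) and \cite{Mehta} ($\beta=4$). The
behaviour of the product for large $x=Nr^2$ is harder to extract. Its first
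factors are exponentially small, its late factors are close to one, and a
crossover separates the two regimes. Forrester \cite{PF92} obtained four terms
of the expansion of $\log E_0^{(2)}$ in the complex Ginibre ensemble.

Akemann, Phillips and Shifrin \cite{APS} treated both Ginibre ensembles
together with the chiral ensembles of \cite{James,A05}. They derived the
products from a Fredholm determinant or Pfaffian, evaluated the chiral factors
in terms of Bessel functions, and stated three terms of the large $x$
expansion in all four cases. One contribution to the third term was only
bounded. For the complex Ginibre ensemble its coefficient was shown to lie
between $0.653$ and $1$, and the value $1$ was conjectured from numerical data.

Charlier \cite{Ch} later reached the constant term for a family of weights
containing the complex Ginibre weight. His method, which is related to that of
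\cite{PF92}, combines Temme's uniform expansion of the incomplete Gamma
function \cite{Temme} with separate Riemann sum estimates on several ranges of
the index. It also covers the quaternion Ginibre ensemble, as noted in
\cite{BP}. The expansion has recently been carried over to $N=\infty$
\cite{Mor} and to a class of smooth radial potentials \cite{Noda}. For
products of matrices, which include the chiral ensembles, the leading term was
proved in \cite{AIS}.

Our aim is a short proof of the expansion stated in \cite{APS}, including its
conjectured part. As in \cite{APS} we cut the product in two, but we cut at a
distance of order $\sqrt x$ before the centre of the crossover. Below the cut,
Jensen's inequality shows that the elementary upper bound of \cite{APS} is
already accurate enough. Above the cut, the same estimate at a slightly larger
radius bounds everything by a geometric series. The three terms therefore
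require no expansion in the crossover region and no error function. They also
require no separate work for $\beta=4$ or for the Bessel weights, since the
ensemble enters only through an arithmetic progression of exponents. The
novelty lies in the proof and not in the coefficients. The longer analysis of
\cite{Ch,Mor,Noda} yields logarithmic and constant terms that we do not obtain.

Section~\ref{Def} defines the ensembles, and Section~\ref{Results} derives the
product formulae directly from their densities. Section~\ref{asymp} proves the
expansion, and we conclude in Section~\ref{conc}. The closed form of the chiral
factors, which the expansion does not need, is proved in
Appendix~\ref{Bessel}.

\section{Definitions}\label{Def}

\subsection{Ginibre and chiral ensembles}

Each ensemble is a probability density for $z_1,\ldots,z_N\in\mathbb C$,
proportional to the integrand of
\begin{equation}\label{Z}
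\mathcal Z^{(\beta)}[w]=\int_{\mathbb C^N}
\mathcal J^{(\beta)}(\zeta_1,\ldots,\zeta_N)\prod_{l=1}^N w(z_l)\,d^2z_l .
\end{equation}
With the Vandermonde determinant
$\Delta_M(u)=\prod_{k>l}(u_k-u_l)=\det[u_l^{k-1}]_{k,l=1}^M$, the Jacobians are
\begin{equation}
\mathcal J^{(2)}=|\Delta_N(\zeta_1,\ldots,\zeta_N)|^2,\qquad
\mathcal J^{(4)}=\Delta_{2N}(\zeta_1,\zeta_1^*,\ldots,\zeta_N,\zeta_N^*)
\prod_{l=1}^N(\zeta_l-\zeta_l^*).
\end{equation}
At maximal non-Hermiticity the variables and weights are \cite{Gin,James,A05}
\begin{align}
\text{Ginibre:}\qquad&\zeta=z, & w(z)&=e^{-N|z|^2},\\
\text{chiral:}\qquad&\zeta=z^2, & w(z)&=|z|^{2\alpha+2}K_\alpha(N|z|^2),
\qquad\alpha=\beta\nu/2 .
\end{align}
Here $\nu\ge0$ is the fixed number of exact zero eigenvalues, which are not
among the $z_l$. The Bessel function $K_\alpha$ is positive on $(0,\infty)$
and satisfies \cite[\S\S10.30, 10.40]{DLMF}
\begin{equation}\label{Kasy}
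K_\alpha(s)=\sqrt{\frac{\pi}{2s}}\,e^{-s}\bigl(1+O(1/s)\bigr)
\quad(s\to\infty),\qquad
s^\alpha K_\alpha(s)\to2^{\alpha-1}\Gamma(\alpha)\quad(s\to0,\ \alpha>0),
\end{equation}
while $K_0(s)\sim-\log s$ as $s\to0$.

\subsection{Gap probabilities}

Let $E_k^{(\beta)}(r)$ be the probability that exactly $k$ of the $z_l$ lie in
the disc $|z|<r$, and let $\chi_r$ be the indicator function of this disc. The
generating function of these probabilities is
\begin{equation}\label{gen}
E^{(\beta)}(r;\xi)\equiv\sum_{k=0}^N(1-\xi)^kE_k^{(\beta)}(r)
=\frac{\mathcal Z^{(\beta)}[(1-\xi\chi_r)w]}{\mathcal Z^{(\beta)}[w]} .
\end{equation}
Its value at $\xi=1$ is $E_0^{(\beta)}(r)$.

\section{Results for the gap probabilities}\label{Results}

\subsection{Rotationally invariant weights}

The following result appears in \cite{APS}. We prove it by angular
integration, following Kostlan \cite{Kos} and Rider \cite{Rid}; see also
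\cite{AIS}.

\begin{theorem}\label{thm:prod}
Let $\zeta=z$ or $\zeta=z^2$. Let $w\ge0$ be a rotationally invariant weight
with finite positive moments, and put
$\la_k=\int_{|z|<r}|\zeta|^{2k}w\,d^2z\big/\int_{\mathbb C}|\zeta|^{2k}w\,d^2z$.
Then
\begin{equation}\label{prod}
E^{(2)}(r;\xi)=\prod_{j=0}^{N-1}(1-\xi\la_j),\qquad
E^{(4)}(r;\xi)=\prod_{j=0}^{N-1}(1-\xi\la_{2j+1}).
\end{equation}
\end{theorem}

\begin{proof}
Expand the Vandermonde determinants into monomials and integrate over the
angles. For $\beta=2$ the surviving terms are
$\prod_l|\zeta_l|^{2a_l}$, where $(a_1,\ldots,a_N)$ is a permutation of
$0,\ldots,N-1$.

For $\beta=4$ each term is
$\pm\prod_l(\zeta_l-\zeta_l^*)\zeta_l^{a_l}(\zeta_l^*)^{b_l}$, where the pairs
$\{a_l,b_l\}$ partition $\{0,\ldots,2N-1\}$. It survives only if
$|a_l-b_l|=1$ for every $l$. Then $0$ is paired with $1$, hence $2$ with $3$,
and so on. The pair $\{2j,2j+1\}$ has angular average $\pm|\zeta_l|^{4j+2}$.

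Thus for both $v=w$ and $v=(1-\xi\chi_r)w$ we have
\[
\mathcal Z^{(2)}[v]=c_N\prod_{j=0}^{N-1}\int|\zeta|^{2j}v\,d^2z,\qquad
\mathcal Z^{(4)}[v]=c_N'\prod_{j=0}^{N-1}\int|\zeta|^{4j+2}v\,d^2z,
\]
with constants independent of $v$. They are non-zero because
$\mathcal Z^{(\beta)}[w]>0$, and they cancel in eq.~\eqref{gen}.
\end{proof}

\subsection{The four ensembles in one formula}

Put $s=N|z|^2$ and $x=Nr^2$. Up to a constant, the radial part of
$|\zeta|^{2k}w\,d^2z$ is $s^ke^{-s}ds$ in the Ginibre case and
$s^{2k+\alpha+1}K_\alpha(s)\,ds$ in the chiral case. Hence
$E_0^{(\beta)}(r)=\exp[-P_N(x)]$, where
\begin{equation}\label{P}
P_N(x)\equiv-\sum_{0\le j<N}\log g_{n_j}(x),\qquad
g_n(x)\equiv\frac{\int_x^\infty s^nW(s)\,ds}{\int_0^\infty s^nW(s)\,ds},\qquad
n_j\equiv n_0+qj,
\end{equation}
with $W$, $n_0$ and $q$ as in Table~\ref{tab}. The large $N$ limit at fixed $x$
is the full series $P_\infty(x)$. By eq.~\eqref{Kasy}, all four ensembles
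satisfy
\begin{equation}\label{hyp}
W\ge0,\qquad\int_0^\infty s^{n_0}W(s)\,ds<\infty,\qquad
W(s)=e^{-s}\bigl(1+O(1/s)\bigr)\quad\text{as }s\to\infty .
\end{equation}
This is all that the next section uses.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|c|l}
Ensemble & $W(s)$ & $n_0$ & $q$ & $A(x)$\\\hline
Ginibre, $\beta=2$ & $e^{-s}$ & $0$ & $1$ &
$\frac{x^2}{4}+\frac{x\log x}{2}+\bigl(\frac{\log2\pi}{2}-1\bigr)x$\\
Ginibre, $\beta=4$ & $e^{-s}$ & $1$ & $2$ &
$\frac{x^2}{8}+\frac{x\log x}{4}+\bigl(\frac{\log2\pi}{4}-\frac34\bigr)x$\\\hline
Chiral, $\beta=2$ & $\sqrt{2s/\pi}\,K_\nu(s)$ & $\nu+\frac12$ & $2$ &
$\frac{x^2}{8}+\frac{x\log x}{4}+\bigl(\frac{\log2\pi}{4}-\frac{\nu+1}2\bigr)x$\\
Chiral, $\beta=4$ & $\sqrt{2s/\pi}\,K_{2\nu}(s)$ & $2\nu+\frac52$ & $4$ &
$\frac{x^2}{16}+\frac{x\log x}{8}+\bigl(\frac{\log2\pi}{8}-\frac{\nu+1}2\bigr)x$
\end{tabular}
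\caption{The data in eq.~\eqref{P}, and the resulting three terms of
Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\section{Asymptotic expansion of the gap probability}\label{asymp}

\subsection{Statement of results}

\begin{theorem}\label{thm:main}
Fix $n_0\ge0$, $q\ge1$ and a function $W$ satisfying eq.~\eqref{hyp}. As
$x\to\infty$, uniformly for $x/q\le N\le\infty$,
\begin{equation}\label{main}
\boxed{\ P_N(x)=A(x)+O(\sqrt x),\qquad
A(x)\equiv\frac1q\left[\frac{x^2}4+\frac{x\log x}2
+\Bigl(\frac{\log2\pi+q-3}{2}-n_0\Bigr)x\right].\ }
\end{equation}
\end{theorem}

At $N=\infty$ these are the four expansions stated in \cite{APS}, with the
conjectured linear coefficients; see the last column of Table~\ref{tab}.

For the proof, fix $T\ge1$ and define the split point
\begin{equation}
m\equiv x-T\sqrt x .
\end{equation}
The choice $T=1$ suffices for Theorem~\ref{thm:main}; other values are used
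only in Subsection~\ref{split}. Write $P_N=S_1+S_2$, where $S_1$ contains the
terms with $n_j\le m$ and $S_2$ the rest. Since $qN\ge x$, every $n_j\le m$
does occur in $P_N$. Throughout, $x$ is large and $n$ is real. Implied
constants may depend on $n_0$, $q$ and $W$, and they depend on $T$ only where
we write $O_T$.

\subsection{Calculation of a single factor}

For $0<n<x$ define
\begin{equation}\label{f}
f_x(n)\equiv x-n+n\log\frac nx+\frac12\log(2\pi n)+\log\Bigl(1-\frac nx\Bigr).
\end{equation}
Taylor expansion of $\log(1-t/\sqrt x)$ shows that, uniformly for bounded
$t>0$,
\begin{equation}\label{edge}
f_x(x-t\sqrt x)=\psi(t)+O(x^{-1/2}),\qquad
\psi(t)\equiv\frac{t^2}2+\log(\sqrt{2\pi}\,t).
\end{equation}

\begin{lemma}\label{lem}
We have $-\log g_{n_0}(x)=x+O(\log x)$. Uniformly for $n_0+1\le n<x$,
\begin{equation}\label{one}
-\log g_n(x)=f_x(n)+O\Bigl(\frac1n+\frac{x}{(x-n)^2}\Bigr).
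\end{equation}
\end{lemma}

\begin{proof}
Let $n_0\le n<x$ and $\delta=x-n$. The substitution $s=x(1+u/\delta)$ gives
\[
\int_x^\infty s^ne^{-s}\,ds=\frac{x^{n+1}e^{-x}}{\delta}
\int_0^\infty e^{-\theta(u)}e^{-u}\,du,\qquad
\theta(u)=n\Bigl[\frac u\delta-\log\Bigl(1+\frac u\delta\Bigr)\Bigr].
\]
Here $0\le\theta(u)\le nu^2/(2\delta^2)$. By Jensen's inequality for the
probability measure $e^{-u}du$,
\begin{equation}\label{jensen}
e^{-n/\delta^2}\le\int_0^\infty e^{-\theta(u)}e^{-u}\,du\le1 .
\end{equation}
Replacing $e^{-s}$ by $W(s)$ on $s\ge x$ costs a factor $1+O(1/x)$, and
$1/x\le x/\delta^2$. The numerator of $g_n(x)$ therefore satisfies
\begin{equation}\label{num}
\log\int_x^\infty s^nW(s)\,ds
=n\log x-x-\log\Bigl(1-\frac nx\Bigr)+O\Bigl(\frac x{\delta^2}\Bigr).
\end{equation}
Taking $n=n_0$ proves the first claim.

Now let $n\ge n_0+1$, and denote the denominator of $g_n(x)$ by $h_n$. Choose
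$C$ and $s_0$ such that $|W(s)-e^{-s}|\le Ce^{-s}/s$ for $s\ge s_0$. Then
\begin{equation}\label{den}
|h_n-\Gamma(n+1)|\le
s_0^{\,n-n_0}\int_0^{s_0}s^{n_0}|W(s)-e^{-s}|\,ds+C\,\Gamma(n)=O(\Gamma(n)).
\end{equation}
Stirling's formula now gives
$\log h_n=n\log n-n+\frac12\log(2\pi n)+O(1/n)$ for large $n$. For bounded $n$
this also holds, because $h_n$ is positive and continuous in $n$. Subtracting
eq.~\eqref{num} yields eq.~\eqref{one}.
\end{proof}

For integer $n$, the upper bound in eq.~\eqref{jensen} is the one obtained in
\cite{APS} from a geometric series. The lower bound supplies what was missing
there. Other two-sided bounds for the incomplete Gamma function are known, see
e.g.\ \cite{Pin}.

\subsection{Calculation of $S_1$}

Let $j\ge1$ and $n_j\le m$. Then $n_j\ge q$ and $x-n_j\ge q$. On the interval
$|n-n_j|\le q/2$ we thus have $n\ge n_j/2$ and $x-n\ge(x-n_j)/2$, so that
\[
f_x''(n)=\frac1n-\frac1{2n^2}-\frac1{(x-n)^2}
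=O\Bigl(\frac1{n_j}+\frac1{(x-n_j)^2}\Bigr).
\]
The error of the midpoint rule is therefore absorbed by the error in
eq.~\eqref{one}:
\begin{equation}
-\log g_{n_j}(x)=\frac1q\int_{n_j-q/2}^{n_j+q/2}f_x(n)\,dn
+O\Bigl(\frac1{n_j}+\frac x{(x-n_j)^2}\Bigr).
\end{equation}
These errors sum to $O(\log x+\sqrt x/T)$, since
$\sum_{i\ge0}x/(T\sqrt x+i)^2\le2\sqrt x/T$. The intervals join up to form
$[a,b]$, with $a=n_0+q/2$ and $|b-m|\le q/2$. Adding the term $j=0$, we get
\begin{equation}\label{S1int}
S_1=x+\frac1q\int_a^bf_x(n)\,dn+O\Bigl(\log x+\frac{\sqrt x}T\Bigr).
\end{equation}
The integral over the whole of $(0,x)$ is elementary. With $n=xu$,
\begin{align}
\int_0^xf_x(n)\,dn
&=x^2\int_0^1(1-u+u\log u)\,du+\frac x2\log(2\pi x)
+x\int_0^1\Bigl(\frac12\log u+\log(1-u)\Bigr)du\nonumber\\
&=\frac{x^2}4+\frac x2\log(2\pi x)-\frac{3x}2 .
\end{align}
By eqs.~\eqref{f} and \eqref{edge}, the two end pieces to be removed are
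\[
\int_0^af_x(n)\,dn=ax+O(\log x),\qquad
\int_b^xf_x(n)\,dn=\sqrt x\int_0^T\psi(t)\,dt+O_T(1).
\]
Inserting these three integrals into eq.~\eqref{S1int} gives
\begin{equation}\label{S1}
S_1=A(x)-\frac{\sqrt x}q\int_0^T\psi(t)\,dt
+O\Bigl(\frac{\sqrt x}T\Bigr)+O_T(\log x).
\end{equation}

\subsection{An upper bound for $S_2$}

We use a variant of Markov's inequality, whose use for such products is
standard (cf.\ \cite[\S7.2]{HKPV}). Put $y=x+\sqrt x$. For every $n\ge m$,
\begin{equation}\label{odds}
0\le-\log g_n(x)\le\frac1{g_n(x)}-1
=\frac{\int_0^xs^nW\,ds}{\int_x^\infty s^nW\,ds}
\le\frac{x^{n-m}\int_0^\infty s^mW\,ds}{y^{n-m}\int_y^\infty s^mW\,ds}
=\frac{(x/y)^{n-m}}{g_m(y)} .
\end{equation}
We have $m=y-t\sqrt y$ with $1\le t\le T+1$. So Lemma~\ref{lem} and
eq.~\eqref{edge}, with $y$ in place of $x$, give $-\log g_m(y)=O_T(1)$.
Since $(y/x)^{\sqrt x}=(1+1/\sqrt x)^{\sqrt x}\ge2$, it follows that
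\begin{equation}\label{geom}
0\le-\log g_n(x)\le C_T\,2^{-(n-m)/\sqrt x}\qquad(n\ge m).
\end{equation}
Summing the geometric series gives $S_2=O_T(\sqrt x)$, uniformly in
$N\le\infty$. Together with eq.~\eqref{S1} at $T=1$, this proves
Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Moving the split point: the next term}\label{split}

Letting $T$ grow identifies the term of order $\sqrt x$. Let $\Phi$ be the
standard normal distribution function.

\begin{theorem}\label{thm:four}
For $n_0$, $q$ and $W$ as in Theorem~\ref{thm:main}, as $x\to\infty$,
\begin{equation}
P_\infty(x)=A(x)+\frac\kappa q\sqrt x+o(\sqrt x),\qquad
\kappa\equiv-\int_0^\infty\bigl[\psi(t)+\log\Phi(-t)+\log\Phi(t)\bigr]dt .
\end{equation}
\end{theorem}

\begin{proof}
The integral converges, because
$\psi(t)+\log\Phi(-t)=\log\int_0^\infty e^{-u^2/(2t^2)}e^{-u}du$ lies in
$[-t^{-2},0]$ by Jensen's inequality, and the singularity at $t=0$ is
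logarithmic.

Suppose that $x\to\infty$ and $(n-x)/\sqrt x\to t$. By eqs.~\eqref{hyp} and
\eqref{den}, $g_n(x)$ is $1+o(1)$ times the probability that a Gamma variable
of mean and variance $n+1$ exceeds $x$. By the central limit theorem,
$g_n(x)\to\Phi(t)$.

Now $qS_2/\sqrt x$ is the integral over $t$ of the step function equal to
$-\log g_{n_j}(x)$ when $m<n_j\le x+t\sqrt x<n_{j+1}$, and zero elsewhere. By
eq.~\eqref{geom} this function is $O_T(2^{-t})$ on $t\ge-T$. Dominated
convergence gives $qS_2/\sqrt x\to-\int_{-T}^\infty\log\Phi(t)\,dt$. With
eq.~\eqref{S1} we obtain
\[
\limsup_{x\to\infty}\left|\,q\,\frac{P_\infty(x)-A(x)}{\sqrt x}
+\int_0^T\psi(t)\,dt+\int_{-T}^\infty\log\Phi(t)\,dt\,\right|=O(1/T).
\]
It remains to let $T\to\infty$.
\end{proof}

After rescaling $t$ by $\sqrt2$, one recognises $\kappa$ as the constant found
by Forrester \cite{PF92} for the complex Ginibre ensemble, see
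\cite[eq.~(1.5)]{Ch}. Its numerical value is $\kappa\approx2.301$
\cite{BP,Mor}.

\section{Conclusions}\label{conc}

At maximal non-Hermiticity and fixed $\nu$, the four expansions of \cite{APS}
follow from one estimate of a single factor and one elementary integral. The
error $O(\sqrt x)$ has the correct order, by Theorem~\ref{thm:four}. The step
$q$ of the exponents accounts for the relative factors
$1,\frac12,\frac12,\frac14$ between the ensembles, and their starting point
$n_0$ accounts for the dependence on $\nu$.

Rotational invariance is essential to the argument. The Fredholm
representations of \cite{APS} hold also for intermediate non-Hermiticity. We
have not needed or rederived them, and we make no asymptotic claim in that
case.

\appendix
\section{An integral over Bessel functions}\label{Bessel}

The chiral factors were evaluated in \cite{APS} by induction on $k$. One
differentiation suffices, by the Wronskian device familiar from the theory of
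Lommel functions. Define the incomplete Bessel function
\[
I_\alpha^{[k]}(s)\equiv\sum_{l=0}^kc_l(s),\qquad
c_l(s)\equiv\frac{(s/2)^{2l+\alpha}}{l!\,\Gamma(l+\alpha+1)},
\]
with $I_\alpha^{[k]}=0$ for $k<0$. We claim that the numbers $\la_k$ of
Theorem~\ref{thm:prod} are given, for the chiral weight and $x=Nr^2$, by
\begin{equation}\label{wr}
1-\la_k=G(x)\equiv
x\Bigl(I_\alpha^{[k]}(x)K_{\alpha+1}(x)+I_{\alpha+1}^{[k-1]}(x)K_\alpha(x)\Bigr).
\end{equation}
Termwise differentiation and the standard rules for $K_\alpha$
\cite[\S10.29]{DLMF} give
\begin{align*}
\bigl(s^{-\alpha}I_\alpha^{[k]}\bigr)'&=s^{-\alpha}I_{\alpha+1}^{[k-1]},&
\bigl(s^{\alpha+1}K_{\alpha+1}\bigr)'&=-s^{\alpha+1}K_\alpha,\\
\bigl(s^{\alpha+1}I_{\alpha+1}^{[k-1]}\bigr)'
&=s^{\alpha+1}\bigl(I_\alpha^{[k]}-c_k\bigr),&
\bigl(s^{-\alpha}K_\alpha\bigr)'&=-s^{-\alpha}K_{\alpha+1}.
\end{align*}
Each of the two terms of $G(s)$ is the product of the two functions
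differentiated in one row. Hence $G'(s)=-s\,c_k(s)K_\alpha(s)$, which is a
constant multiple of $s^{2k+\alpha+1}K_\alpha(s)$. By eq.~\eqref{Kasy},
$G(0+)=1$ and $G(\infty)=0$. So $G(x)$ is the normalised integral of
$s^{2k+\alpha+1}K_\alpha(s)$ over $(x,\infty)$, which proves eq.~\eqref{wr}.

To recover the form given in \cite{APS}, use the recurrence
$K_{\alpha+2}=K_\alpha+\frac{2(\alpha+1)}xK_{\alpha+1}$ and the termwise
identity
$I_\alpha^{[k]}=c_k+I_{\alpha+2}^{[k-2]}+\frac{2(\alpha+1)}xI_{\alpha+1}^{[k-1]}$.
They turn eq.~\eqref{wr} into
\begin{equation}
1-\la_k=\frac{x^{2k+\alpha+1}K_{\alpha+1}(x)}{2^{2k+\alpha}k!\,\Gamma(k+\alpha+1)}
+x\Bigl(I_{\alpha+2}^{[k-2]}(x)K_{\alpha+1}(x)
+I_{\alpha+1}^{[k-1]}(x)K_{\alpha+2}(x)\Bigr).
\end{equation}

\end{document}
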